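# Logic Modes Required by Multiple Control Barrier Functions: Lower and Upper Bounds for Inputs on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise optimal control laws built from multiple control barrier functions on control bundles are known to admit Borel-measurable selections. We bound how far from continuous a safe selection may have to be. The input lies on the unit sphere $\mathbb S^{m-1}$, $m\ge2$, of a trivial bundle, the flow map is continuous and affine in the input, and the flow constraints of $N$ continuously differentiable barrier functions are strictly feasible. The worst-case number of continuous pieces equals the worst-case number of modes of a logic-based controller. This number is exactly $N+1$ if $N\le m$ or $m=2$, at most $2N$ if $N=m+1$, and between $mN/4$ and $mN+1$ if $N\ge m+2$. For fixed $m\ge4$, it is $(1-o(1))mN$ as $N\to\infty$. For $m=3$ and $N\ge5$, it lies between $2N-4$ and $3N+1$. The lower bounds hold for a constant-speed vehicle among moving walls, whatever cost is minimized. On nontrivial sphere bundles, two barrier functions can force arbitrarily many modes.

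**Keywords:** Hybrid dynamical systems, Control barrier functions, Sphere bundles, Safety filters, Continuous selections

## 1 Introduction

Control barrier functions turn a safety specification into pointwise constraints on the input [1]. When these constraints are convex and strictly feasible, and the data are regular, minimizing a strictly convex cost yields a continuous feedback law [2, 3]. Convexity is lost when the magnitude of the input is fixed and only its direction can be chosen, as for a vehicle with constant speed or constant thrust. The inputs then form a sphere bundle, and a continuous safe feedback law may not exist [4, Example 4].

Jirwankar, Ochoa, Montenegro, and Sanfelice [5] recently developed multiple control barrier functions (mCBFs) for hybrid plants on control bundles with general fibers. They obtain Borel-measurable pointwise optimal selections [5, Theorem 5] and use them as safety filters. They observe that uniqueness of the optimizer can lead to continuity, and they name continuous selections and hybrid control laws as future directions.

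This paper asks how much improvement is possible in these directions when the fibers are spheres. We use two measures of discontinuity. The first is the number of sets into which the state space must be divided for a safe feedback law to be continuous on each. The second, called branching, is the number of limit values that the law must have at a single state. We denote their worst-case values by $\mathsf{modes}(N,m)$ and $\mathsf{br}(N,m)$. The worst case is over input-affine plants on trivial $\mathbb S^{m-1}$-bundles, $m\ge2$, with $N$ strictly feasible $C^1$ barrier constraints (Assumption 1). Our contributions are as follows.

1. We prove that $\mathsf{modes}(N,m)=N+1$ if $N\le m$ or $m=2$. We also prove that $\mathsf{modes}(N,m)\le mN+1$, regardless of the dimension and topology of the state manifold (Propositions 2 and 4).

2. We identify a threshold at $N=m+2$. At most $2m+2$ modes are needed for $m+1$ barrier functions, whereas $m+2$ barrier functions can require $\lfloor (m+2)^2/4\rfloor$ modes. From there on, both measures are of order $mN$ (Theorem 1 and Proposition 6).

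3. We show that $\mathsf{br}(N,m)/N$ tends to $1$ for $m=2$, to $2$ for $m=3$, and to $m$ for each $m\ge4$ (Propositions 3, 6, and 7). The same limits hold for $\mathsf{modes}(N,m)/N$ when $m\ne3$. For $m=3$, we only place this ratio asymptotically between $2$ and $3$.

4. We attain $\mathsf{modes}(N,m)$ with a hysteresis controller that satisfies the hybrid basic conditions. For a constant-speed vehicle among moving walls, no logic-based controller with fewer modes can flow safely from every safe state (Theorem 8).

5. We show that triviality of the bundle is needed. Without it, two barrier functions can require arbitrarily many modes, even if a continuous nominal controller exists (Theorem 9).

*Relation with previous work.* Topological obstructions to continuous safe feedback are given in [4, 6], and obstructions to stabilization on sphere bundles are studied in [7]. These results give necessary conditions and do not count modes. For stabilization of a fully actuated system on a compact connected manifold, two modes suffice [8], while [9] bounds the topology of the discontinuity set of a stabilizing law. We are not aware of earlier bounds on the number of modes in terms of the number of barrier functions.

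Counting local sections goes back to Schwarz [10] and was applied to algorithms by Smale [11]. Branching is close to the order of instability of Farber [12]. The replacement of arbitrary covers by open ones (Lemma 1) is known in similar settings [13]. In our problem the parameter space is contractible, and the obstruction comes from changes in the shape of the admissible set. Our main tool, Theorem 5, bounds the branching by the rank of a matrix attached to a covering of the sphere by caps. Its last step is an argument of the polytopal Sperner type [14]. The truncation in Lemma 4 is of the kind used by Chen and Padrol [15, Proposition 5.3] to inscribe truncated polytopes; here we also track a rank.

## 2 Notation and Preliminaries

The Euclidean inner product and norm are denoted by $a\cdot u$ and $|u|$, and $\mathbb S^{m-1}$ is the unit sphere of $\mathbb R^m$. The vector of ones is $\mathbf 1$. A *cap* is the intersection of a sphere with a half-space. The graph of a map $F$ is $\operatorname{gph}F$, and a set-valued map is outer semicontinuous if its graph is closed. Throughout, $m\ge2$ and $N\ge1$.

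### 2.1 Pieces and Branching

**Definition 1** (Pieces and branching). Let $X$ be a metrizable space and let $\kappa:X\to\mathbb S^{m-1}$.

1. The function $\kappa$ has *at most $k$ pieces* if $X$ is the union of $k$ subsets such that the restriction of $\kappa$ to each is continuous.
2. Let $\overline\kappa$ be the set-valued map whose graph is the closure of $\operatorname{gph}\kappa$. The function $\kappa$ has *branching at most $k$* if $\overline\kappa(x)$ has at most $k$ elements for each $x\in X$.

The subsets in item 1 are arbitrary, and the same definition applies to sections of a bundle. Neither quantity increases when $\kappa$ is precomposed with a continuous function.

### 2.2 Selection and Extension Results

Besides the theorems of Brouwer, Kakutani, and Borsuk–Ulam, we use the following facts.

*(F1) Convex selections.* Let $X$ be metrizable and let $G:X\rightrightarrows\mathbb R^k$ have nonempty convex values. If $\{x:z\in G(x)\}$ is open for each $z$, then a partition of unity yields a continuous selection from $G$.

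*(F2) Compact-valued selections* [16]. An inner semicontinuous map from a metrizable space to the nonempty closed subsets of $\mathbb R^k$ contains an upper semicontinuous map with nonempty compact values.

*(F3) Covering dimension* [17]. Each open cover of an $n$-dimensional manifold has an open refinement that is the union of $n+1$ families, each consisting of pairwise disjoint sets.

**Lemma 1** (Approximate extension). *Let $X$ be a metric space, let $S\subset X$, and let $s:S\to\mathbb S^{k-1}$, $k\ge1$, be continuous. Let $W\subset X\times\mathbb S^{k-1}$ be an open set containing $\operatorname{gph}s$. Then there is a continuous $w:X\to\mathbb R^k$ such that $w\cdot s>0$ on $S$, and $(x,w(x)/|w(x)|)\in W$ whenever $w(x)\ne0$.*

*Proof.* Write $\mathbb B(x,r)$ for an open ball in $X$. For each $x\in S$, choose an open cap $V_x$ centered at $s(x)$, of angular radius less than $\pi/4$, and $r_x>0$ such that
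$$\mathbb B(x,r_x)\times V_x\subset W,\qquad s(S\cap\mathbb B(x,2r_x))\subset V_x.$$
Let $O$ be the union of the balls $\mathbb B(x,r_x)$. Let $\{\varphi_x\}$ be a locally finite partition of unity on $O$ subordinate to them, and set $\widetilde w:=\sum_x\varphi_x\,s(x)$.

Fix $z\in O$. Among the points $x$ with $\varphi_x(z)>0$, pick one with the largest $r_x$. Every other such point $x'$ lies in $\mathbb B(x,2r_x)$, so $s(x')\in V_x$. The positive multiples of points of $V_x$ form a convex set. Hence $\widetilde w(z)\ne0$ and $\widetilde w(z)/|\widetilde w(z)|\in V_x$. If $z\in S$, then also $s(z)\in V_x$, and so $\widetilde w(z)\cdot s(z)>0$.

Set $w:=\min\{1,\operatorname{dist}(\cdot,X\setminus O)\}\,\widetilde w$ on $O$ and $w:=0$ elsewhere. This function is continuous because $|\widetilde w|\le1$. ∎

## 3 Modeling Barrier Constraints on Sphere Bundles

In this section, we specialize the framework of [5] to inputs on a sphere and reduce the choice of a safe input to a single selection problem.

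### 3.1 Plants with Inputs on a Sphere

In [5], a hybrid plant evolves on a bundle $\pi:\mathcal U\to\mathcal M$ over a $C^1$-manifold. It flows according to $\dot x\in F_P(\chi)$, $\chi\in C_P$, and jumps according to $x^+\in G_P(\chi)$, $\chi\in D_P$, where $x=\pi(\chi)$. A mCBF $B=(B_1,\dots,B_N)$ describes the safe set
$$K=\{x\in\pi(C_P)\cup\pi(D_P):B_i(x)\le0\ \ \forall i\}.$$
Given a performance function $\gamma_C$, and for $B$ of class $C^1$ and $F_P$ single valued, the admissible flow inputs are
$$\mathbb U_C(x)=\{\chi\in\pi^{-1}(x)\cap C_P:\ \mathrm d(B_i)_x(F_P(\chi))\le-\gamma_C^{(i)}(x)\ \ \forall i\}.$$
Our upper bounds concern these flow constraints. Jump inputs are chosen separately, as in the closed loop of [5, Theorem 3]. The plants in our lower bounds have no jumps.

**Assumption 1.** The following conditions hold:

1. $\mathcal U=\mathcal M\times\mathbb S^{m-1}$ and $C_P=X\times\mathbb S^{m-1}$, where $X\subset\mathcal M$ is nonempty and closed;
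2. $F_P(x,u)=f(x)+g(x)u$, where $f$ and the $m$ columns of $g$ are continuous vector fields;
3. $B$ is $C^1$ and $\gamma_C$ is continuous;
4. at each $x\in X$, some input satisfies all $N$ inequalities strictly.

The inequalities then read $a_i(x)\cdot u\le b_i(x)$, with the continuous coefficients
$$a_i(x):=(\mathrm d(B_i)_x\,g(x))^\top,\qquad b_i(x):=-\gamma_C^{(i)}(x)-\mathrm d(B_i)_x f(x).$$

### 3.2 The Universal Selection Problem

For $p=(A,b)$, with $A=(a_1,\dots,a_N)\in(\mathbb R^m)^N$ and $b\in\mathbb R^N$, define
$$\mathbb U(p):=\{u\in\mathbb S^{m-1}:a_i\cdot u\le b_i\ \ \forall i\},\qquad \mathbb U^\circ(p):=\{u\in\mathbb S^{m-1}:a_i\cdot u<b_i\ \ \forall i\}.$$
Let $\mathcal P$ be the open set of all $p$ with $\mathbb U^\circ(p)\ne\varnothing$. Under Assumption 1, the coefficients define a continuous function $p:X\to\mathcal P$, and $\mathbb U_C(x)=\{x\}\times\mathbb U(p(x))$.

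**Definition 2.** The number $\mathsf{modes}(N,m)$ is the least $k$ such that $\mathbb U$ has a selection on $\mathcal P$ with at most $k$ pieces. The number $\mathsf{br}(N,m)$ is the least $k$ such that $\mathbb U$ has a selection on $\mathcal P$ with branching at most $k$.

The following plant realizes every $p\in\mathcal P$.

**Example 1** (Vehicle among moving walls). A vehicle at $z\in\mathbb R^m$ moves with unit speed, so $\dot z=u\in\mathbb S^{m-1}$. It must stay in $N$ half-spaces $\{z:a_i\cdot z\le c_i\}$, whose boundaries move according to $\dot c_i=b_i$. The controller measures the wall data $p=(A,b)\in\mathcal P$ and the quantities $y_i:=a_i\cdot z-c_i$. On $\mathcal M=\mathcal P\times\mathbb R^N$, the plant is
$$\dot p=0,\qquad \dot y_i=a_i\cdot u-b_i,\qquad C_P=\mathcal U,\qquad D_P=\varnothing. \tag{1}$$
Let $B(p,y):=y$ and $\gamma_C^{(i)}(p,y):=\min\{y_i,0\}$, so that $K=\{(p,y):y_i\le0\ \forall i\}$. The barrier constraints are $a_i\cdot u\le b_i-\min\{y_i,0\}$. They are strictly feasible everywhere, and at $y=0$ they define $\mathbb U(p)$.

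Thus $B$ is a mCBF and Assumption 1 holds. Since $\mathbb U_C$ has a closed graph and the fibers are compact, [5, Assumption 2] holds for every continuous cost. ▲

The next lemma turns an arbitrary piecewise continuous selection into overlapping, strictly admissible ones.

**Lemma 2** (Overlapping selections). *We have $\mathsf{modes}(N,m)\le k$ if and only if there are continuous functions $w_1,\dots,w_k:\mathcal P\to\mathbb R^m$ such that, for each $p\in\mathcal P$,*
$$\max_q|w_q(p)|=1,\qquad w_q(p)\ne0\ \Longrightarrow\ \frac{w_q(p)}{|w_q(p)|}\in\mathbb U^\circ(p). \tag{2}$$
*In that case, $\mathbb U$ has a Borel selection with at most $k$ pieces and branching at most $k$. In particular, $\mathsf{br}(N,m)\le\mathsf{modes}(N,m)$.*

*Proof.* Let $\kappa$ be a selection from $\mathbb U$ with at most $k$ pieces. The margin $\eta(p):=\max_{|u|=1}\min_i(b_i-a_i\cdot u)$ is continuous and positive on $\mathcal P$. Hence $\tau(p):=(A,b-\tfrac12\eta(p)\mathbf 1)$ maps $\mathcal P$ continuously into $\mathcal P$, and $\kappa\circ\tau$ is a selection from $\mathbb U^\circ$ with at most $k$ pieces. Apply Lemma 1 to each piece with $W=\operatorname{gph}\mathbb U^\circ$. The resulting functions have no common zero, and dividing them by the largest of their norms gives (2).

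Conversely, given (2), let $\kappa(p):=w_q(p)$, where $q$ is the least index with $|w_q(p)|=1$. This is a Borel selection with at most $k$ pieces. Its graph lies in the closed set $\bigcup_q\operatorname{gph}w_q$, which has at most $k$ points over each $p$. ∎

We now state the main result. For $N\ge m+2$, let
$$L(N,m):=\left\lfloor\frac{(m+2)^2}{4}\right\rfloor+(m-1)(N-m-2).$$

**Theorem 1** (Bounds on modes and branching). *Let $m\ge2$ and $N\ge1$.*

1. *$N+1\le\mathsf{modes}(N,m)\le mN+1$. If $N\le m$ or $m=2$, then $\mathsf{modes}(N,m)=N+1$.*
2. *$\mathsf{modes}(m+1,m)\le2m+2$.*
3. *If $N\ge m+2$, then $\mathsf{modes}(N,m)\ge\mathsf{br}(N,m)\ge L(N,m)\ge mN/4$.*
4. *If $m\ge4$, there is a constant $c_m$, depending only on $m$, such that*
$$\mathsf{modes}(N,m)\ge\mathsf{br}(N,m)\ge mN-c_mN^{(m-2)/(m-1)}.$$
5. *If $N=m+2$, or if $m=3$ and $N\ge5$, then $\mathsf{br}(N,m)\le L(N,m)+m+1$. In particular, $2N-4\le\mathsf{br}(N,3)\le2N$ for $N\ge5$.*

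Section 4 proves the upper bounds and Section 5 the lower bounds.

## 4 Safe Selections with Few Pieces

To bound $\mathsf{modes}(N,m)$ by $k$, it suffices to cover $\mathcal P$ by $k$ sets that each carry a continuous selection. Most of our selections come from the polyhedron
$$\Pi(p):=\{z\in\mathbb R^m:a_i\cdot z\le b_i\ \ \forall i\}.$$
By (F1), there is a continuous $o:\mathcal P\to\mathbb R^m$ with $|o(p)|<1$ and $a_i\cdot o(p)<b_i$ for all $i$. For $z\ne o(p)$, let $R(p,z)$ be the point where the ray from $o(p)$ through $z$ meets the sphere. The function $R$ is continuous, and
$$z\in\Pi(p),\ \ |z|>1\quad\Longrightarrow\quad R(p,z)\in\mathbb U^\circ(p), \tag{3}$$
because $R(p,z)$ then lies strictly between $o(p)$ and $z$.

Since $\Pi(p)$ has an interior point on the sphere, it is not contained in the closed unit ball. Therefore, $\Pi(p)$ is unbounded or has a vertex of norm greater than one. We first treat unbounded directions.

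**Lemma 3.** *Let $1\le k\le m$. There are $k+1$ open subsets of $\mathcal P$, each carrying a continuous selection from $\mathbb U$, with the following property. Their union contains every $p$ for which some nonzero $d\in\mathbb R^k\times\{0\}$ satisfies $a_i\cdot d\le0$ for all $i$.*

*Proof.* Choose unit vectors $\ell_0,\dots,\ell_k$ that positively span $\mathbb R^k\times\{0\}$. Let
$$G_q(p):=\{z\in\mathbb R^m:\ \ell_q\cdot z>1,\ \ a_i\cdot z<b_i\ \ \forall i\}.$$
The set $O_q:=\{p\in\mathcal P:G_q(p)\ne\varnothing\}$ is open. By (F1), $G_q$ has a continuous selection $z_q$ on $O_q$. By (3), $p\mapsto R(p,z_q(p))$ is a continuous selection from $\mathbb U$ there. Given $d$ as in the statement, choose $q$ with $\ell_q\cdot d>0$. Then $o(p)+td\in G_q(p)$ for large $t$. ∎

**Proposition 2** (Upper bounds on modes). *The number $\mathsf{modes}(N,m)$ is at most*

1. *$mN+1$ for all $N$ and $m$;*
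2. *$N+1$ if $N\le m$;*
3. *$2m+2$ if $N=m+1$;*
4. *$N+1$ if $m=2$.*

*Proof.* *Item 1.* Strict feasibility implies $(a_i,b_i)\ne0$. Normalizing each pair preserves $\mathbb U(p)$ and maps $\mathcal P$ continuously to the $mN$-dimensional manifold $\mathcal P':=\mathcal P\cap(\mathbb S^m)^N$. The open sets $\{p\in\mathcal P':u\in\mathbb U^\circ(p)\}$, indexed by $u$, cover $\mathcal P'$. Apply (F3). The union of each of the $mN+1$ families carries a locally constant selection.

*Item 2.* The map $d\mapsto(a_i\cdot d)_i$ from $\mathbb R^N\times\{0\}$ to $\mathbb R^N$ has a nontrivial kernel or attains the value $-\mathbf 1$. Hence the sets in Lemma 3, with $k=N$, cover $\mathcal P$.

*Item 3.* Lemma 3, with $k=m$, covers all $p$ with $\Pi(p)$ unbounded by $m+1$ sets. For the remaining $p$, the polyhedron is a simplex. Its vertex $z_j(p)$ opposite the $j$th facet depends continuously on $p$. The $m+1$ sets on which $|z_j(p)|>1$ cover these $p$, and they carry the selections $R(p,z_j(p))$.

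*Item 4.* Let $u(\theta):=(\cos\theta,\sin\theta)$. The set $\Theta(p):=\{\theta\in(0,2\pi):u(\theta)\in\mathbb U^\circ(p)\}$ is nonempty. Define
$$\nu(p,\theta):=\operatorname{card}\{i:\ a_i\cdot u(s)\ge b_i\text{ for some }s\in[0,\theta]\}.$$
The sets $S_k:=\{p:\min_{\theta\in\Theta(p)}\nu(p,\theta)=k\}$, $0\le k\le N$, cover $\mathcal P$. For $p\in S_k$, let
$$G(p):=\{\theta\in\Theta(p):\nu(p,\theta)\le k\}\ne\varnothing.$$
For fixed $\theta$, the function $\nu(\cdot,\theta)$ is upper semicontinuous. Hence $\{p\in S_k:\theta\in G(p)\}$ is open in $S_k$.

We claim that $G(p)$ is an interval. Let $\theta<s<\theta'$ with $\theta,\theta'\in G(p)$, and suppose that $a_i\cdot u(s)\ge b_i$ for some $i$. The set $\{u\in\mathbb S^1:a_i\cdot u\ge b_i\}$ is connected, contains $u(s)$, and misses $u(\theta)$ and $u(\theta')$. It therefore lies in $u((\theta,\theta'))$. Thus $\nu(p,\theta')\ge\nu(p,\theta)+1\ge k+1$, a contradiction. So $s\in\Theta(p)$, and $\nu(p,s)\le\nu(p,\theta')\le k$. By (F1), $G$ has a continuous selection on $S_k$. ∎

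The branching is also controlled by the number of vertices. For $N\ge m+1$, let $\mathsf v(N,m)$ be the largest number of vertices of an $m$-dimensional polytope with at most $N$ facets.

**Proposition 3** (Upper bound on branching). *If $N\ge m+1$, then $\mathsf{br}(N,m)\le\mathsf v(N,m)+m+1$.*

*Proof.* Let $\mathcal P_b$ be the open set of $p\in\mathcal P$ with $\Pi(p)$ bounded. On $\mathcal P_b$, the map $\Pi$ is locally bounded and has a closed graph, and each $\Pi(p)$ is the closure of its strictly feasible points. Hence $\Pi$ is continuous there in the Hausdorff metric.

Let $V(p)$ be the nonempty finite set of vertices of $\Pi(p)$ of norm greater than one. Each $z\in V(p)$ is the unique maximizer over $\Pi(p)$ of some linear function. As $p'\to p$, the vertices of $\Pi(p')$ that maximize this function converge to $z$. Thus $V$ is inner semicontinuous. By (F2), it contains an upper semicontinuous map $Z$ with nonempty values. By (3), $p\mapsto R(p,Z(p))$ is contained in $\mathbb U$. It has a closed graph over $\mathcal P_b$ and at most $\mathsf v(N,m)$ values at each point.

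The set $\mathcal P_b$ and the $m+1$ sets in Lemma 3, with $k=m$, form an open cover of $\mathcal P$. Shrink it to a closed cover, and take the union of the corresponding graphs over the closed sets. This union is a closed subset of $\operatorname{gph}\mathbb U$ with between $1$ and $\mathsf v(N,m)+m+1$ points over each $p$. Any selection from it has the required branching. ∎

## 5 Lower Bounds from Coverings of the Sphere

### 5.1 One Barrier Function Against Each Mode

The first lower bound lets the $i$th constraint follow the $i$th mode.

**Proposition 4.** *We have $\mathsf{modes}(N,m)\ge N+1$.*

*Proof.* Otherwise, Lemma 2 yields $w_1,\dots,w_N$ satisfying (2). Choose $\beta\in(0,1)$ so close to $1$ that $N$ caps of angular radius $\arccos\beta$ have total area less than that of the sphere. Let $Y:=\{A:|a_i|\le1\ \forall i\}$. Then $(A,\beta\mathbf 1)\in\mathcal P$ for each $A\in Y$.

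By Brouwer's theorem, the map $A\mapsto(w_i(A,\beta\mathbf 1))_{i=1}^N$ has a fixed point $A\in Y$. By (2), there is an $i$ with $|a_i|=1$ and $a_i\in\mathbb U^\circ(A,\beta\mathbf 1)$. The $i$th constraint gives $1=a_i\cdot a_i<\beta$, a contradiction. ∎

### 5.2 A Rank Bound

To obtain more than one mode per constraint, we start from caps that barely cover the sphere. Perturbing them opens small gaps, and a safe selection must choose among these gaps.

For $A\in(\mathbb R^m)^N$, let $h_A(z):=\max_ia_i\cdot z$ and $\Pi_A:=\{z:h_A(z)\le1\}$. Note that $h_A\ge1$ on the sphere if and only if $\Pi_A$ lies in the closed unit ball.

**Definition 3** (Simple covering). The tuple $A$ is a *simple covering* if

1. $h_A\ge1$ on $\mathbb S^{m-1}$;
2. the set of *contacts* $T:=\{u\in\mathbb S^{m-1}:h_A(u)=1\}$ is nonempty;
3. for each $u\in T$, the set $I(u):=\{i:a_i\cdot u=1\}$ has exactly $m$ elements.

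Let $u$ be a contact. For each unit vector $t\perp u$, some $i\in I(u)$ has $a_i\cdot t>0$; otherwise $h_A(u\cos\theta+t\sin\theta)<1$ for small $\theta>0$. Hence the $m$ vectors $a_i-u$, $i\in I(u)$, positively span the $(m-1)$-dimensional space $u^\perp$. It follows that the $a_i$, $i\in I(u)$, are linearly independent and that
$$u=\sum_{i\in I(u)}\lambda_i(u)\,a_i,\qquad\lambda_i(u)>0,\qquad\sum_{i\in I(u)}\lambda_i(u)=1. \tag{4}$$
Set $\lambda_i(u):=0$ for $i\notin I(u)$, and define
$$J_u:=(\lambda_1(u)u,\dots,\lambda_N(u)u)\in(\mathbb R^m)^N,\qquad\rho(A):=\dim\operatorname{span}\{J_u:u\in T\}.$$

For $\delta\in(\mathbb R^m)^N$ near zero, let $z_u(\delta)$ solve $(a_i+\delta_i)\cdot z=1$, $i\in I(u)$, and let $r_u(\delta):=1/|z_u(\delta)|$. These functions are smooth, and $z_u(0)=u$. The derivative $z'$ of $z_u$ at zero in the direction $\delta$ satisfies $a_i\cdot z'=-\delta_i\cdot u$ for $i\in I(u)$. By (4), $u\cdot z'=-J_u\cdot\delta$. Therefore,
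$$r_u(\delta)=1+J_u\cdot\delta+O(|\delta|^2). \tag{5}$$

**Theorem 5** (Rank bound). *If $A\in(\mathbb R^m)^N$ is a simple covering, then $\mathsf{br}(N,m)\ge\rho(A)$.*

*Proof.* Write $\rho:=\rho(A)$. We may assume that $\rho\ge2$.

*Step 1: the minima of $h_{A+\delta}$.* Fix $u\in T$ and let $n_u:=r_uz_u$, a unit vector. The simplex with vertices $a_i+\delta_i$, $i\in I(u)$, lies in the hyperplane $\{x:n_u\cdot x=r_u\}$. By (4), for small $\delta$ it contains a ball of this hyperplane centered at $r_un_u$, whose radius $c_0>0$ does not depend on $\delta$. If a unit vector $v$ makes an angle $\theta$ with $n_u$, then
$$h_{A+\delta}(v)\ge r_u\cos\theta+c_0\sin\theta.$$
The right side exceeds $r_u$ for $0<\theta\le\theta_0$, where $\theta_0>0$ does not depend on $\delta$. At $\delta=0$, this shows that the compact set $T$ is discrete, hence finite.

Consequently, there are pairwise disjoint closed caps $V_u$ centered at the contacts, and $c_1>0$, such that for all small $\delta$,
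$$\min_{V_u}h_{A+\delta}=r_u(\delta)\quad\forall u\in T,\qquad h_{A+\delta}\ge1+c_1\ \text{ on }\ \mathbb S^{m-1}\setminus\bigcup_{u\in T}V_u. \tag{6}$$
The minimum is attained at $n_u(\delta)$, where the indices outside $I(u)$ remain inactive.

*Step 2: a family of constraints.* Since $J_u\cdot A=1$ for each $u$, the polytope $\Delta:=\operatorname{conv}\{J_u:u\in T\}$ has dimension $\rho-1$. Let $E$ be the linear space parallel to it. Choose $\xi$ in the relative interior of $\Delta$ that is not in the convex hull of fewer than $\rho$ of the $J_u$. This is possible because these finitely many hulls have dimension at most $\rho-2$. There is $c_2>0$ such that
$$\min_{u\in T}J_u\cdot\delta\le\xi\cdot\delta-c_2|\delta|\qquad\forall\delta\in E. \tag{7}$$

For small $\varepsilon>0$, let $Y:=\{\delta\in E:|\delta|\le\varepsilon\}$ and define
$$p(\delta):=\Big(A+\delta,\ \big(\min_{u\in T}r_u(\delta)+\varepsilon^2\big)\mathbf 1\Big)\qquad\forall\delta\in Y.$$
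By (6), $p$ is a continuous function into $\mathcal P$, and $\mathbb U(p(\delta))\subset\bigcup_uV_u$.

Suppose that $\mathbb U(p(\delta))$ meets $V_u$. Then (6) gives $r_u(\delta)\le\min_{u'}r_{u'}(\delta)+\varepsilon^2$. By (5) and (7),
$$(J_u-\xi)\cdot\delta\le-c_2|\delta|+c_3\varepsilon^2,$$
where $c_3$ does not depend on $\varepsilon$ or $\delta$. Fix $\varepsilon$ with $c_3\varepsilon\le c_2/4$. Then
$$\mathbb U(p(\delta))\cap V_u\ne\varnothing,\ \ \tfrac12\varepsilon\le|\delta|\le\varepsilon\quad\Longrightarrow\quad(J_u-\xi)\cdot\delta\le-\tfrac14c_2\varepsilon. \tag{8}$$

*Step 3: a state with many limit values.* Let $\kappa$ be any selection from $\mathbb U$. Since $\operatorname{gph}\mathbb U$ is closed, $\overline\kappa(p)\subset\mathbb U(p)$ for each $p$. Define
$$\Psi(\delta):=\operatorname{conv}\{J_u-\xi:\ \overline\kappa(p(\delta))\cap V_u\ne\varnothing\}\subset E.$$
The values of $\Psi$ are nonempty, compact, and convex. For each $u$, the set of $\delta$ for which $\overline\kappa(p(\delta))$ meets $V_u$ is closed. As $T$ is finite, $\Psi$ has a closed graph.

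Let $c_4:=\max_u|J_u-\xi|$, and choose $t>0$ with $tc_4\le\varepsilon/2$ and $tc_4^2\le c_2\varepsilon/2$. Let $\psi\in\Psi(\delta)$. If $|\delta|\le\varepsilon/2$, then $|\delta+t\psi|\le\varepsilon$. Otherwise, (8) gives
$$|\delta+t\psi|^2\le|\delta|^2-\tfrac12tc_2\varepsilon+t^2c_4^2\le\varepsilon^2.$$
Thus $\delta\mapsto\delta+t\Psi(\delta)$ maps $Y$ into itself. Kakutani's theorem yields $\delta\in Y$ with $0\in\Psi(\delta)$. By the choice of $\xi$, the set $\overline\kappa(p(\delta))$ meets at least $\rho$ of the disjoint caps $V_u$. ∎

### 5.3 Products of Simplices and Their Truncations

It remains to construct simple coverings of large rank. We call a simple covering *independent* if its vectors $J_u$ are linearly independent.

**Lemma 4** (Truncation). *If there is an independent simple covering with $N$ vectors and $k$ contacts, then there is one with $N+1$ vectors and $k+m-1$ contacts.*

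*Proof.* Let $A$ be the given covering and fix a contact $u_0$. By (5), the map $\delta\mapsto(r_u(\delta))_{u\in T}$ is a submersion at zero. Hence there are arbitrarily small $\delta$ with $r_{u_0}(\delta)<1$ and $r_u(\delta)=1$ for all $u\ne u_0$. All statements below hold for sufficiently small such $\delta$.

The set $\Pi':=\Pi_{A+\delta}$ is a polytope. As $\delta\to0$, its points of norm at least one accumulate only at $T$. Near $u\in T$, only the constraints in $I(u)$ can be active. So the vertices of $\Pi'$ of norm at least one are exactly the points $z_u(\delta)$. The vertex $z:=z_{u_0}(\delta)$ lies outside the closed unit ball, and the others lie on the sphere.

For $j\in I(u_0)$, define the edge direction $d_j$ by
$$(a_j+\delta_j)\cdot d_j=-1,\qquad(a_i+\delta_i)\cdot d_j=0\quad\forall i\in I(u_0)\setminus\{j\}.$$
At $\delta=0$, (4) gives $u_0\cdot d_j=-\lambda_j(u_0)<0$. Hence the ray from $z$ in the direction $d_j$ first meets the sphere at a point $y_j$, and $y_j\to u_0$ as $\delta\to0$.

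Let $\Sigma$ be the simplex spanned by $z$ and the $y_j$. All constraints outside $I(u_0)$ are strict on $\Sigma$. So $\Sigma\subset\Pi'$, and $\Sigma$ contains neither the origin nor any vertex of $\Pi'$ other than $z$. Since $\Pi'\subset z+\operatorname{cone}\{d_j\}$, the hyperplane through the $y_j$ cuts exactly $\Sigma$ from $\Pi'$. The origin lies strictly on the other side, so this hyperplane has an equation $a_{N+1}\cdot x=1$ with $a_{N+1}\cdot z>1$.

Let $A'':=(A+\delta,a_{N+1})$. The vertices of $\Pi_{A''}$ are the $y_j$ and the vertices of $\Pi'$ other than $z$. Thus $\Pi_{A''}$ lies in the closed unit ball, and its contacts are the $y_j$ and the $z_u(\delta)$, $u\ne u_0$. The active indices are $I(u)$ at $z_u(\delta)$, and $(I(u_0)\setminus\{j\})\cup\{N+1\}$ at $y_j$. Hence $A''$ is a simple covering with $k+m-1$ contacts.

The last block of $J_{y_j}$ is a positive multiple of $y_j$. The $y_j$ are linearly independent, being affinely independent points of a hyperplane that misses the origin. The vectors of the other contacts have zero last block and remain linearly independent by continuity. Therefore, $A''$ is independent. ∎

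**Proposition 6.** *If $N\ge m+2$, there is a simple covering $A\in(\mathbb R^m)^N$ with $\rho(A)=L(N,m)$.*

*Proof.* By Lemma 4, it suffices to find an independent simple covering with $m+2$ vectors and $\lfloor(m+2)^2/4\rfloor$ contacts.

Let $m_1:=\lfloor m/2\rfloor$ and $m_2:=\lceil m/2\rceil$. Let $\alpha_0,\dots,\alpha_{m_1}\in\mathbb R^{m_1}$ and $\beta_0,\dots,\beta_{m_2}\in\mathbb R^{m_2}$ be the vertices of regular simplices centered at the origin, with $|\alpha_s|^2=|\beta_t|^2=1/2$. Let $A$ consist of the $m+2$ vectors
$$a_s:=(-2m_1\alpha_s,\,0),\qquad a'_t:=(0,\,-2m_2\beta_t).$$
We have $\alpha_s\cdot\alpha_{s'}=-1/(2m_1)$ for $s\ne s'$, and similarly for the $\beta_t$. Hence $\Pi_A$ is the product of the two simplices. Its vertices $u_{st}:=(\alpha_s,\beta_t)$ lie on the sphere, and their number is $(m_1+1)(m_2+1)=\lfloor(m+2)^2/4\rfloor$. At $u_{st}$, all constraints except those of $a_s$ and $a'_t$ are active. So $A$ is a simple covering, and (4) reads
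$$u_{st}=\frac1{2m_1}\sum_{s'\ne s}a_{s'}+\frac1{2m_2}\sum_{t'\ne t}a'_{t'}.$$

Suppose that $\sum_{s,t}c_{st}J_{u_{st}}=0$, and let $v_s:=\sum_tc_{st}u_{st}$. The block of $a_{s'}$ gives $\sum_{s\ne s'}v_s=0$ for each $s'$. Thus each $v_{s'}$ equals $\sum_sv_s$, and since $m_1\ge1$, all $v_s$ vanish. The two components of $v_s=0$ give $\sum_tc_{st}=0$ and $\sum_tc_{st}\beta_t=0$. The $\beta_t$ are affinely independent, so all $c_{st}$ are zero. ∎

### 5.4 Lattice Coverings

Truncation gains $m-1$ in rank for each new constraint. For $m\ge4$, a lattice covering gains asymptotically $m$ per constraint, which matches Proposition 2.

Let $H:=\{y\in\mathbb R^m:y\cdot\mathbf 1=0\}$, and let $\Lambda$ be the orthogonal projection of $\mathbb Z^m$ onto $H$. This is the lattice $A_{m-1}^*$. We use the following description of its Voronoi cells [18, Chapters 4 and 21]. The cell of the origin is the convex hull of the points $y_\sigma$, indexed by the permutations $\sigma$ of $\{1,\dots,m\}$, where
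$$(y_\sigma)_{\sigma(k)}=\frac{m+1-2k}{2m}.$$
The lattice points nearest to $y_\sigma$ are exactly the $m$ projections of
$$e_{\sigma(1)}+\dots+e_{\sigma(k)},\qquad0\le k\le m-1. \tag{9}$$
All $y_\sigma$ have the same norm $r_*$. Hence the closed balls of radius $r_*$ about the lattice points cover $H$. The points that lie in none of the open balls are the Voronoi vertices, and each of them lies on exactly $m$ of the boundary spheres.

**Proposition 7.** *Let $m\ge4$. There is a constant $c_m$ such that, for all sufficiently large $N$, some simple covering $A\in(\mathbb R^m)^N$ satisfies $\rho(A)\ge mN-c_mN^{(m-2)/(m-1)}$.*

*Proof.* *Step 1: the covering.* Identify the input space with $H\times\mathbb R$, and consider the inverse stereographic projection
$$\phi(y):=\frac{(2y,\ |y|^2-1)}{|y|^2+1}\qquad\forall y\in H.$$
Choose a small $\varepsilon>0$ such that no Voronoi vertex of $\varepsilon\Lambda$ has norm $2$. This excludes only countably many values. Take the closed balls of radius $\varepsilon r_*$ about points of $\varepsilon\Lambda$ that meet $\{|y|\le2\}$.

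The image of each such ball under $\phi$ is a cap smaller than a hemisphere. So is the image of $\{|y|\ge2\}$, together with the pole. Write these caps as $\{u\in\mathbb S^{m-1}:a_i\cdot u\ge1\}$, where $|a_i|>1$, and let $A$ collect the vectors $a_i$. The caps cover the sphere. The contacts are the images of the Voronoi vertices of norm less than $2$, and each has exactly $m$ active indices. Thus $A$ is a simple covering.

*Step 2: its rank.* Call a ball *inner* if it lies in $\{|y|<2\}$, and let $N_{\rm in}$ be the number of inner balls. We claim that $\rho(A)\ge mN_{\rm in}$. It suffices to show that no nonzero $\delta$ supported on the indices of inner balls is orthogonal to all $J_u$.

Suppose that $\delta$ is such a vector, and let
$$c:=(2m-5,\ 1,\ -2,\dots,-2)\in H.$$
Among the indices with $\delta_i\ne0$, choose $i$ so that the center $x_i$ of its ball maximizes $c\cdot x_i$.

Let $\sigma$ be the identity or one of the $m-1$ adjacent transpositions. We check that the sums $c_{\sigma(1)}+\dots+c_{\sigma(k)}$, $1\le k\le m-1$, are positive. For the identity, they equal $2m-5$ for $k=1$ and $2(m-k)$ for $k\ge2$. The transposition $(1\,2)$ changes only the first sum, to $1$. The transposition $(2\,3)$ changes only the second sum, to $2m-7$, which is positive because $m\ge4$. The other transpositions change no sum.

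Consider the contact $u_\sigma:=\phi(x_i+\varepsilon y_\sigma)$. By (9), every index $j\ne i$ in $I(u_\sigma)$ has $c\cdot x_j>c\cdot x_i$, and so $\delta_j=0$. Hence
$$0=J_{u_\sigma}\cdot\delta=\lambda_i(u_\sigma)\,\delta_i\cdot u_\sigma.$$
The $m$ points $x_i+\varepsilon y_\sigma$ are affinely independent, because their differences from $x_i+\varepsilon y_{\rm id}$ are nonzero multiples of $e_k-e_{k+1}$, $1\le k\le m-1$.

On the boundary of the $i$th ball, $|y|^2$ coincides with an affine function of $y$. The same is then true of $(|y|^2+1)\,\delta_i\cdot\phi(y)$. This affine function vanishes at $m$ affinely independent points of $H$, so it is zero. Therefore, $\delta_i$ is orthogonal to $\{u\in\mathbb S^{m-1}:a_i\cdot u=1\}$. This set spans $\mathbb R^m$ because $|a_i|>1$. Thus $\delta_i=0$, a contradiction.

*Step 3: counting.* Comparing volumes of Voronoi cells shows that $N_{\rm in}$ and the total number of caps both equal $\omega\varepsilon^{-(m-1)}+O(\varepsilon^{-(m-2)})$, where $\omega>0$ depends only on $m$. Let $\vartheta:=(m-2)/(m-1)$, and let $C$ be a sufficiently large constant. For large $N$, choose a permitted $\varepsilon$ with
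$$N-2CN^\vartheta\le\omega\varepsilon^{-(m-1)}\le N-CN^\vartheta.$$
Then there are at most $N$ caps, and $N_{\rm in}\ge N-O(N^\vartheta)$. Append zero vectors to $A$ until it has $N$ entries. This changes neither the contacts nor the rank. ∎

*Proof of Theorem 1.* Items 1 and 2 follow from Propositions 2 and 4. Item 3 follows from Lemma 2, Theorem 5, and Proposition 6, together with $\lfloor(m+2)^2/4\rfloor\ge m(m+2)/4$ and $m-1\ge m/4$. Item 4 follows in the same way from Proposition 7, after enlarging $c_m$ to cover small $N$.

For item 5, Euler's formula gives $\mathsf v(N,3)\le2N-4=L(N,3)$. The upper bound theorem [19, Chapter 8], applied to the polar polytope, gives $\mathsf v(m+2,m)\le\lfloor(m+2)^2/4\rfloor=L(m+2,m)$. Now apply Proposition 3. ∎

## 6 Application to Safety Filters and Hybrid Controllers

We now translate Theorem 1 into statements about feedback laws.

**Definition 4** (Logic-based controller). A *logic-based controller with $k$ modes* consists of closed sets $C_1,\dots,C_k\subset\mathcal M$, continuous sections $\kappa_q:C_q\to\mathcal U$, and a rule for switching the mode $q$ without changing the plant state. In mode $q$, the state flows according to $\dot x=F_P(\kappa_q(x))$, $x\in C_q$. The controller is *viable on $K$* if, from each $x\in K$, some mode admits a flow of positive duration that remains in $K$.

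For a plant without jumps, viability is necessary for the closed loop to have a safe solution that flows from each state of $K$. It involves neither the switching rule nor the barrier inequalities.

**Theorem 8** (Feedback laws for sphere-valued inputs).

*(a) Under Assumption 1, the following hold.*

1. *The map $\mathbb U_C$ has a Borel selection with at most $\mathsf{modes}(N,m)$ pieces.*
2. *There is a continuous cost $Q$ for which $x\mapsto\arg\min_{\chi\in\mathbb U_C(x)}Q(\chi)$ is outer semicontinuous and has at most $\mathsf{br}(N,m)$ values at each state.*
3. *There is a logic-based controller with $\mathsf{modes}(N,m)$ modes whose sets $C_q$ cover $X$ and whose inputs satisfy the barrier inequalities strictly. Its flow and switching data satisfy the geometric hybrid basic conditions of [5]. For solutions in a given compact set, the time between consecutive switches with no plant jump between them has a positive lower bound.*

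*(b) For the plant in Example 1, every selection from $\mathbb U_C$ has at least $\mathsf{modes}(N,m)$ pieces and branching at least $\mathsf{br}(N,m)$. The least number of modes of a logic-based controller that is viable on $K$ is exactly $\mathsf{modes}(N,m)$.*

*Proof.* (a) For item 1, compose the selection in Lemma 2 with $p:X\to\mathcal P$.

For item 2, let $\kappa$ attain $\mathsf{br}(N,m)$. Let $Q$ be the distance, in a compatible metric on $\mathcal U$, to the closed set $\{(x,u):x\in X,\ u\in\overline\kappa(p(x))\}$. The set of minimizers at $x$ is then $\{x\}\times\overline\kappa(p(x))$.

For item 3, take the functions in (2) and write $w_q(x)$ for $w_q(p(x))$. Consider
$$\begin{aligned}\dot x&=f(x)+g(x)\frac{w_q(x)}{|w_q(x)|}&&\text{if }x\in X,\ |w_q(x)|\ge\tfrac12,\\ q^+&\in\{q':|w_{q'}(x)|=1\}&&\text{if }x\in X,\ |w_q(x)|\le\tfrac12.\end{aligned} \tag{10}$$
Both sets are closed, and the flow map is continuous on the flow set. The switching map has a closed graph and nonempty values in a finite set. Hence the hybrid basic conditions hold. By (2), the flow sets of the modes cover $X$ and the inputs are strictly admissible. Between consecutive switches, $|w_q|$ must fall from $1$ to $1/2$. On a compact set, $w_q$ is uniformly continuous and the velocities are bounded, which gives the lower bound on the elapsed time.

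(b) Restricting a selection from $\mathbb U_C$ to the states $(p,0)$ gives a selection from $\mathbb U$. This proves the first statement.

Next, consider a viable controller with $k$ modes and inputs $u_q$. Fix $p\in\mathcal P$. In some mode $q$, a flow from $(p,0)$ has $y_i(t)\le0$ for all $i$ and all small $t>0$. Since $C_q$ is closed, $(p,0)\in C_q$. By (1) and continuity of $u_q$,
$$a_i\cdot u_q(p,0)-b_i=\lim_{t\searrow0}\frac{y_i(t)}t\le0\qquad\forall i.$$
Hence the $k$ sets $\{p:(p,0)\in C_q,\ u_q(p,0)\in\mathbb U(p)\}$ cover $\mathcal P$. Each carries a continuous selection, so $k\ge\mathsf{modes}(N,m)$.

Finally, the controller (10) is viable on $K$. Indeed, Peano's theorem gives a flow from $x$ in any mode with $|w_q(x)|=1$. Along this flow, $\dot y_i\le0$ whenever $y_i\ge0$, so it cannot leave $K$. ∎

**Remark 1** (Consequences for safety filters). Part (b) applies to the pointwise optimal selections and safety filters of [5], for every cost and every nominal controller. In particular, for the plant in Example 1, an outer semicontinuous optimal law with nonempty values has at least $\mathsf{br}(N,m)$ tied minimizers at some state. The bound on modes concerns controllers whose only memory is a finite logic variable. It does not cover controllers with continuous memory, such as sample-and-hold laws. ◆

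**Remark 2** (Passing the nominal input). One extra mode turns (10) into a safety filter. Let $\mu:X\to\mathbb S^{m-1}$ be a continuous nominal input, let $\zeta(x):=\min_i(b_i(x)-a_i(x)\cdot\mu(x))$, and fix $\epsilon>0$. Add the function
$$w_0:=3\min\{1,\max\{0,\zeta/\epsilon\}\}\,\mu,$$
and divide all $w_q$ by the largest of their norms. Where $\zeta\ge\epsilon$, every other mode has $|w_q|\le1/3$. There, the controller can flow only with the nominal input. ◆

**Example 2** (Vehicle among moving walls, revisited). In the plane, $N$ walls require exactly $N+1$ modes. In three-dimensional space, ten walls require between $16$ and $31$ modes. For $m=12$, twelve walls require exactly $13$ modes, thirteen require at most $26$, and fourteen require at least $49$. ▲

## 7 Nontrivial Sphere Bundles

The upper bounds above do not depend on the state manifold. This fails for the state-dependent input spaces that the framework of [5] allows. In this section, $\mathcal U$ is the unit sphere bundle of a rank-$m$ vector bundle with a continuous fiber metric, and the other conditions of Assumption 1 are kept. We also suppose that $\mathcal U$ has a continuous section $\mu$, so that any obstruction is caused by the barrier constraints.

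**Theorem 9** (One and two barrier functions on a sphere bundle).

1. *If $N=1$, then $\mathbb U_C$ has a selection with at most two pieces.*
2. *For each $m\ge2$ and $d\ge1$, there is such a plant, with smooth data and $N=2$, for which $\mathbb U_C$ is continuous and compact valued and every selection from $\mathbb U_C$ has at least $(d+1)/(m-1)$ pieces. Every logic-based controller that is viable on $K$ has at least that many modes.*

*Proof.* For item 1, write the constraint as $a(x)\cdot u\le b(x)$, where $a$ is a continuous section of the vector bundle. Use $\mu$ wherever it is admissible. At every other state, $a(x)\ne0$, and $-a(x)/|a(x)|$ is admissible.

For item 2, consider the vector bundle over the projective space $\mathbb{RP}^d$ obtained from $\mathbb S^d\times\mathbb R\times\mathbb R^{m-1}$ by identifying $(\xi,u_0,u')$ with $(-\xi,u_0,-u')$. Let $\mathcal U$ be its unit sphere bundle, pulled back to
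$$\mathcal M:=\mathbb{RP}^d\times\mathbb R^2\times\mathbb R^{(d+1)\times(m-1)}.$$
It has the continuous section $(u_0,u')=(1,0)$. With state $([\xi],y,z)$, let $C_P=\mathcal U$, $D_P=\varnothing$, and
$$\dot\xi=0,\qquad\dot y_1=u_0-\tfrac12,\qquad\dot y_2=-u_0-\tfrac12,\qquad\dot z=\xi\,(u')^\top.$$
The last equation ensures that distinct inputs give distinct velocities. Take $B:=y$ and $\gamma_C:=0$. The admissible inputs are those with $|u_0|\le1/2$. Thus the constraints are strictly feasible, and $\mathbb U_C$ is continuous and compact valued.

Restrict a selection with at most $k$ pieces to the states with $y=0$ and $z=0$. Let $S_1,\dots,S_k\subset\mathbb S^d$ be the preimages of the pieces. Admissible inputs have $u'\ne0$, so the selection defines continuous odd functions $s_q:=u'/|u'|:S_q\to\mathbb S^{m-2}$. Lemma 1 yields continuous $w_q:\mathbb S^d\to\mathbb R^{m-1}$ with $w_q\cdot s_q>0$ on $S_q$. For $\xi\in S_q$,
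$$(w_q(\xi)-w_q(-\xi))\cdot s_q(\xi)=w_q(\xi)\cdot s_q(\xi)+w_q(-\xi)\cdot s_q(-\xi)>0.$$
Hence $\xi\mapsto(w_q(\xi)-w_q(-\xi))_{q=1}^k$ is a continuous odd map from $\mathbb S^d$ to $\mathbb R^{k(m-1)}$ without zeros. The Borsuk–Ulam theorem gives $k(m-1)\ge d+1$.

As in the proof of Theorem 8(b), a viable controller with $k$ modes yields a selection with at most $k$ pieces on these states. This proves the last statement. ∎

The plants in item 2 satisfy the hypotheses of [5, Proposition 6] for every continuous cost. Those hypotheses therefore give no bound on the number of pieces in terms of $N$ and $m$.

## 8 Conclusions and Future Work

We have bounded how far the measurable safe selections of [5] can be improved toward continuity, for input-affine plants with sphere-valued inputs and strictly feasible $C^1$ barrier constraints. On trivial bundles, the worst-case number of logic modes is $N+1$ when $N\le m$ or $m=2$. It is of order $mN$ once $N\ge m+2$, and it is asymptotic to $mN$ for fixed $m\ge4$. On nontrivial bundles, it is unbounded already for two barrier functions.

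Two cases deserve further study. For $m=3$ and $N\ge5$, we determined the branching up to an additive constant of four, but we only placed the number of modes between $2N-4$ and $3N+1$. For $N=m+1$ and $m\ge3$, the number of modes lies between $m+2$ and $2m+2$, and we have not determined its exact value.
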